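# The Exact Range of the Oracle Property for Stationary Points of Nonconvex Penalized Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classical oracle theorem for nonconvex penalized least squares concerns one local minimizer. We determine how far it extends to all stationary points, for the SCAD, MCP and hard thresholding penalties. With $n$ observations, $d$ predictors and $s$ true variables, the answer is

$$k^*=\frac{(n-s)\log\rho}{\log\rho+2\log(2+d/n)},$$

where $\rho$ is an explicit index that depends on the regularization parameter $\lambda$, the noise level and the true coefficients. With probability tending to one, every stationary point with at most $(1-\gamma)k^*$ false variables is the oracle estimator, for any fixed $\gamma>0$. We assume sub-Gaussian predictors whose one-dimensional projections have bounded densities, and sub-Gaussian errors (finite variance suffices for Gaussian predictors). We also assume $s\le(1-\delta)n$, $\sqrt{(\log d)/n}\ll\lambda=O(1)$, nonzero coefficients exceeding a constant multiple of $\lambda$, and $\rho\to\infty$. If in addition $d\ge n^{1+\delta}$ and the predictors contain an independent Gaussian component, as every well-conditioned Gaussian design does, then a second local minimizer with at most $(1+\gamma)k^*$ false variables exists. The threshold is then exact. It can be proportional to $n$, it does not depend on the correlation of the predictors, and it is not monotone in the signal strength.

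*Abbreviated Title:* Range of the Oracle Property.
*AMS subject classifications:* 62J07, 62F12.
*Key Words and phrases:* MCP; oracle property; SCAD; spread measure; spurious local minimizer.

## 1 Introduction

Nonconvex penalties select variables without biasing large coefficients. The price is an objective function with many stationary points, and an algorithm may stop at any of them. It is therefore important to know which stationary points are covered by the asymptotic theory.

Consider the linear regression model

$$\mathbf y=\mathbf X\boldsymbol\beta_0+\boldsymbol\varepsilon, \tag{1.1}$$

where $\mathbf X$ is $n\times d$, and the penalized least squares function

$$Q(\boldsymbol\beta)=\frac1{2n}\|\mathbf y-\mathbf X\boldsymbol\beta\|^2+\sum_{j=1}^dp_\lambda(|\beta_j|). \tag{1.2}$$

Throughout, $p_\lambda(0)=0$, $p_\lambda$ is continuously differentiable on $[0,\infty)$, and for a fixed $a>0$,

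$$(\lambda-t/a)_+\le p_\lambda'(t)\le\lambda I(t<a\lambda). \tag{1.3}$$

This class contains the SCAD (Fan and Li, 2001), the MCP (Zhang, 2010) and, after rescaling $\lambda$, the hard thresholding penalty.

Let $S$ be the support of $\boldsymbol\beta_0$ and $s=|S|$. The oracle estimator $\widehat{\boldsymbol\beta}^o$ is the least squares fit on the variables in $S$. A *false variable* of $\boldsymbol\beta$ is an index $j\notin S$ with $\beta_j\ne0$.

For fixed $d$, Fan and Li (2001) and Li (2001, Theorems 3.1 and 3.2) proved that some local minimizer of (1.2) has the oracle property when $\lambda\to0$ and $\sqrt n\lambda\to\infty$. Fan and Peng (2004) and Kim, Choi and Oh (2008) allowed $d$ to grow. Zhang (2010) and Fan, Xue and Zou (2014) showed that particular algorithms find this minimizer.

The work closest to ours concerns uniqueness. Zhang and Zhang (2012) proved that the oracle estimator is the only sparse local solution when a sparse eigenvalue of the design exceeds the concavity of the penalty. Loh and Wainwright (2017) proved uniqueness in an $L_1$ ball under restricted strong convexity, and Feng and Zhang (2019) treated a class of local solutions under a restricted eigenvalue condition. For random designs with $d\ge n^{1+\delta}$, conditions of this kind are available for model sizes of order $n/\log d$. Kim and Kwon (2012) gave further sufficient conditions for uniqueness. Wang, Kim and Li (2013) bounded the distance from a sparse local minimizer to $\widehat{\boldsymbol\beta}^o$ in terms of a sparse eigenvalue. These results do not locate the model size at which uniqueness fails.

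We locate that size, including its leading constant. Put

$$\ell=\log(2+d/n),\qquad K=\frac{n\lambda^2}{\ell},\qquad \rho=\min_{L\subset S}\frac{K+\|\boldsymbol\beta_{0L}\|^2}{\sigma^2+\lambda\|\boldsymbol\beta_{0L}\|_1}, \tag{1.4}$$

where $\sigma^2$ is the error variance and $L$ may be empty, and put

$$k^*=\frac{(n-s)\log\rho}{\log\rho+2\ell}. \tag{1.5}$$

Under Conditions (a)–(c) of Section 3, which include $\rho\to\infty$, the oracle estimator is the only stationary point with at most $(1-\gamma)k^*$ false variables. No side constraint is imposed, the concavity of the penalty may exceed every eigenvalue of the covariance matrix, and $s$ may be proportional to $n$.

The main contribution is the converse. When $d\ge n^{1+\delta}$ and the design has a Gaussian component, a spurious local minimizer exists just beyond $k^*$. This holds for each admissible design distribution, penalty and coefficient vector, and not only in a worst case. The minimum in (1.4) reflects two mechanisms: false variables may imitate the noise ($L=\emptyset$), or they may replace a set $L$ of true variables.

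Section 2 gives deterministic characterizations of stationary points. Section 3 states the two theorems and proves uniqueness. Section 4 constructs the spurious minimizers, and Section 5 evaluates the threshold in examples.

## 2 Characterizations of Stationary Points

Write $\mathbf g(\boldsymbol\beta)=\mathbf X^T(\mathbf y-\mathbf X\boldsymbol\beta)/n$ and $\mathbf g^o=\mathbf g(\widehat{\boldsymbol\beta}^o)$. We call $\boldsymbol\beta$ *stationary* if $g_j=p'_\lambda(|\beta_j|)\operatorname{sgn}(\beta_j)$ when $\beta_j\neq0$, and $|g_j|\le\lambda$ when $\beta_j=0$. Every local minimizer is stationary. At a stationary point,

$$|g_j|\le\lambda,\qquad g_j\beta_j\ge0,\qquad g_j=0\ \text{ if }|\beta_j|\ge a\lambda. \tag{2.1}$$

**Proposition 2.1** *Let $\boldsymbol\beta$ be stationary, with set of false variables $T$. Let $\phi$ and $\Lambda$ be the smallest and largest eigenvalues of $\mathbf X_{S\cup T}^T\mathbf X_{S\cup T}/n$, and suppose $\phi>0$.*

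*(a) If $\|\mathbf g^o\|_\infty<\min(1,a\phi)\lambda$ and $\min_{j\in S}|\widehat\beta_j^o|>(a+1/\phi)\lambda$, then $\boldsymbol\beta=\widehat{\boldsymbol\beta}^o$.*

*(b) Suppose $\min_{j\in S}|\beta_{0j}|\ge2a\lambda$, and let $L=\{j\in S:|\beta_j|<a\lambda\}$. Then, with $C_a$ depending only on $a$,*

$$|T|\lambda^2+\|\boldsymbol\beta_{0L}\|^2\le C_a(\phi^{-1}+\Lambda)\left(\|\boldsymbol\varepsilon\|^2/n+\lambda\|\boldsymbol\beta_{0L}\|_1\right). \tag{2.2}$$

**Proof.** For Part (a), let $\boldsymbol\Delta=\boldsymbol\beta-\widehat{\boldsymbol\beta}^o$. Since $\mathbf g^o-\mathbf g=\mathbf X^T\mathbf X\boldsymbol\Delta/n$,

$$\sum_{j\in S\cup T}\{\phi\Delta_j^2+\Delta_j(g_j-g_j^o)\}\le0.$$

For $j\in T$ the summand is positive, because $\phi t+p'_\lambda(t)\ge\min(1,a\phi)\lambda$ for all $t\ge0$. For $j\in S$ we have $g_j^o=0$. Either $g_j=0$, or else $|\beta_j|<a\lambda$ and so $\phi|\Delta_j|>\lambda\ge|g_j|$. Hence every summand with $\Delta_j\ne0$ is positive, and $\boldsymbol\Delta=\mathbf 0$.

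For Part (b), let $\boldsymbol\Delta=\boldsymbol\beta-\boldsymbol\beta_0$ and $\mathbf r=\mathbf y-\mathbf X\boldsymbol\beta$. By (2.1), $\boldsymbol\Delta^T\mathbf g\ge-\lambda\|\boldsymbol\beta_{0L}\|_1$. Expanding the squared norm of $\boldsymbol\varepsilon=\mathbf r+\mathbf X\boldsymbol\Delta$ gives

$$\|\mathbf r\|^2/n+\|\mathbf X\boldsymbol\Delta\|^2/n\le\|\boldsymbol\varepsilon\|^2/n+2\lambda\|\boldsymbol\beta_{0L}\|_1.$$

The left side is at least $\|\mathbf g_T\|^2/\Lambda+\phi\|\boldsymbol\Delta\|^2$. Finally, $\lambda\le|\Delta_j|/a+|g_j|$ for $j\in T$, and $|\beta_{0j}|\le2|\Delta_j|$ for $j\in L$. Squaring and summing these inequalities yields (2.2). ∎

Part (a) is the usual sparse eigenvalue argument, in the spirit of Zhang and Zhang (2012) and Kim and Kwon (2012). We use it for small models only. Part (b) leads to the sharp bound. We also need a standard sufficient condition for local minimality.

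**Proposition 2.2** *Let $\mathbf X_A$ have full column rank, and let $\boldsymbol\beta$ be the least squares fit on $A$. If $|\beta_j|>a\lambda$ for $j\in A$ and $|g_j|<\lambda$ for $j\notin A$, then $\boldsymbol\beta$ is a strict local minimizer of $Q$.*

**Proof.** For small $\mathbf h\ne\mathbf 0$,

$$Q(\boldsymbol\beta+\mathbf h)-Q(\boldsymbol\beta)=\frac{\|\mathbf X\mathbf h\|^2}{2n}+\sum_{j\notin A}\{p_\lambda(|h_j|)-g_jh_j\}.$$

This is positive because $p_\lambda'(0)=\lambda$ and $\mathbf X_A$ has full column rank. ∎

## 3 Oracle Properties

The quantities $d,s,\lambda,\boldsymbol\beta_0$ and the distribution of the predictors may depend on $n$. The positive constants $C_0,\delta,\omega$ below do not.

**Conditions:**

(a) The rows of $\mathbf X$ are independent copies of a vector $\mathbf x$ with $E\exp(\mathbf u^T\mathbf x)\le\exp(C_0\|\mathbf u\|^2)$ for all $\mathbf u$. For each unit vector $\mathbf u$, the variable $\mathbf u^T\mathbf x$ has a density bounded by $C_0$.

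(b) The errors are independent of $\mathbf X$ and are i.i.d. from a fixed distribution with mean zero and variance $\sigma^2\in(0,\infty)$. Either this distribution is sub-Gaussian, or $\mathbf x$ is Gaussian.

(c) We have $1\le s\le(1-\delta)n$, $d>s$, $\lambda=O(1)$, $n\lambda^2/\log d\to\infty$ and $\rho\to\infty$. Moreover, $\beta_{\min}=\min_{j\in S}|\beta_{0j}|\ge C_1\lambda$, where $C_1=C_1(a,C_0,\delta)$ is specified in the proof of Theorem 3.1.

(d) We have $d\ge n^{1+\delta}$, and $\mathbf x=\mathbf x'+\omega\mathbf z$ with $\mathbf z\sim N(\mathbf 0,I_d)$ independent of $\mathbf x'$.

The distributional parts of (a) and (d) hold for every $N(\mathbf 0,\mathbf V)$ design with the eigenvalues of $\mathbf V$ bounded away from zero and infinity. From (1.4) and the Cauchy–Schwarz inequality,

$$\rho^{-1}\le\sigma^2/K+\min\left\{\lambda/\beta_{\min},\ \sqrt{s\ell/n}\right\}.$$

Given the rest of (c), the requirement $\rho\to\infty$ therefore holds whenever $s\ell=o(n)$ or $\beta_{\min}/\lambda\to\infty$.

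**Theorem 3.1** *Assume Conditions (a)–(c), and fix $\gamma\in(0,1)$. With probability tending to one:*

*(i) (Existence) $\widehat{\boldsymbol\beta}^o$ is a strict local minimizer of $Q$;*

*(ii) (Uniqueness) every stationary point of $Q$ with at most $(1-\gamma)k^*$ false variables equals $\widehat{\boldsymbol\beta}^o$.*

**Theorem 3.2** *Assume Conditions (a)–(d), and fix $\gamma\in(0,1)$. With probability tending to one, $Q$ has a local minimizer other than $\widehat{\boldsymbol\beta}^o$ with at most $(1+\gamma)k^*$ false variables.*

*Consequently, let $N_n$ be the least number of false variables in a stationary point other than $\widehat{\boldsymbol\beta}^o$. Then $N_n/k^*\to1$ in probability. The same holds with local minimizers in place of stationary points.*

Below, "w.h.p." means with probability tending to one, and $c,C$ are positive constants that do not depend on $n$. We use three properties of the errors:

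- $\|\boldsymbol\varepsilon\|^2\le2n\sigma^2$ w.h.p.;
- $E\exp(\mathbf u^T\boldsymbol\varepsilon)\le\exp(C\sigma^2\|\mathbf u\|^2)$ for all $\mathbf u$;
- $\|\Pi\boldsymbol\varepsilon\|^2\ge cn$ w.h.p., if $\Pi$ is an independent orthogonal projection whose rank is at least a fixed fraction of $n$.

For sub-Gaussian errors these are standard; the last follows from Chebyshev's inequality. For Gaussian $\mathbf x$, an independent uniform rotation of $\boldsymbol\varepsilon$ preserves the joint law of $(\mathbf X^T\mathbf X,\mathbf X^T\boldsymbol\varepsilon,\|\boldsymbol\varepsilon\|)$, and hence the law of $Q$. We may then condition on $\|\boldsymbol\varepsilon\|$ and take $\boldsymbol\varepsilon$ uniform on a sphere with squared radius in $[n\sigma^2/2,2n\sigma^2]$. Such a vector has all three properties.

The next lemma uses the familiar net argument for singular values (see Litvak, Pajor, Rudelson and Tomczak-Jaegermann, 2005), keeping track of the exponent. Define

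$$h(k)=\frac{2k\ell}{n-s-k},\qquad\text{so that}\quad h(k^*)=\log\rho.$$

**Lemma 3.1** *Assume Condition (a), and fix $\zeta\in(0,1)$. W.h.p., for all $T\subset S^c$ with $s+|T|\le(1-\zeta)n$, the eigenvalues of $\mathbf X_{S\cup T}^T\mathbf X_{S\cup T}/n$ lie in*

$$\left[c(1+h)^{-1/\zeta}e^{-h},\ C(1+h)\right],\qquad h=h(|T|).$$

*For a single fixed set of at most $(1-\zeta)n$ columns, the same bounds hold with $h=0$, with probability at least $1-2e^{-2n}$. The constants depend only on $C_0$ and $\zeta$.*

**Proof.** Fix a set of $m\le(1-\zeta)n$ columns and a number $h\ge0$. For a unit vector $\mathbf u$ supported on this set, $E\exp(c\|\mathbf X\mathbf u\|^2)\le e^n$. A $1/2$-net with at most $5^m$ points shows that the largest eigenvalue exceeds $\Lambda=C(1+h)$ with probability at most $\exp\{-(n-m)h/2-2n\}$.

The density of $\mathbf X\mathbf u$ is at most $C_0^n$, so $P(\|\mathbf X\mathbf u\|\le2t\sqrt n)\le(Ct)^n$. Use a net of mesh $t/\sqrt\Lambda\le1$. The probability that the largest eigenvalue is at most $\Lambda$ and the smallest is at most $t^2$ is then bounded by

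$$(3\sqrt\Lambda/t)^m(Ct)^n\le C^n(1+h)^{n/2}t^{n-m}.$$

For $t^2=c(1+h)^{-1/\zeta}e^{-h}$ with $c$ small, this is also at most $\exp\{-(n-m)h/2-2n\}$.

Taking $h=0$ proves the second assertion. For the first, take $m=s+k$ and $h=h(k)$, so that $(n-m)h/2=k\ell$. Sum over $T$ and $k$, using $\binom dk\le(ed/k)^k\le e^{k\ell+n}$. ∎

**Proof of Theorem 3.1.** If $|T|\le\delta n/(4\ell)$, then $s+|T|\le(1-\delta/2)n$ and $h(|T|)\le1$. By Lemma 3.1, w.h.p. $\phi\ge c_1$ for all such $T$, where $c_1=c_1(C_0,\delta)>0$. Set $C_1=2a+2/c_1$.

Condition (c) implies $\log d=o(n)$, so w.h.p. all columns of $\mathbf X$ have norm at most $C\sqrt n$. The rows of $(\mathbf X_S^T\mathbf X_S)^{-1}\mathbf X_S^T$ have norm at most $(c_1n)^{-1/2}$. The sub-Gaussian maximal inequality gives

$$\|\widehat{\boldsymbol\beta}^o-\boldsymbol\beta_0\|_\infty+\|\mathbf g^o\|_\infty=O_P\left(\sqrt{(\log d)/n}\right)=o_P(\lambda).$$

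Part (i) now follows from Proposition 2.2. Proposition 2.1(a) proves Part (ii) for $|T|\le\delta n/(4\ell)$.

Suppose next that $\delta n/(4\ell)<|T|\le(1-\gamma)k^*$. Then $n-s-|T|\ge\gamma\delta n$ and $h(|T|)\le(1-\gamma)\log\rho$. By Lemma 3.1, w.h.p. $\phi^{-1}+\Lambda\le\rho^{1-\gamma+o(1)}$ for all these sets. A stationary point with such a set $T$ has $|T|\lambda^2\ge\delta K/4$. Hence (2.2) and (1.4) would give $\rho\le C\rho^{1-\gamma+o(1)}$, which is impossible for large $n$. ∎

Every stationary point covered by Theorem 3.1 inherits the sparsity and the sampling distribution of the oracle estimator. In particular, suppose that $s$ and the law of $\mathbf x_S$ are fixed, and let $\mathbf V_{11}=E\mathbf x_S\mathbf x_S^T$. Then any such point $\widehat{\boldsymbol\beta}$ satisfies $\sqrt n(\widehat{\boldsymbol\beta}_S-\boldsymbol\beta_{0S})\to N(\mathbf 0,\sigma^2\mathbf V_{11}^{-1})$ in distribution.

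If $d\le(1-\delta)n$, then $k^*\sim n-s$, and w.h.p. $\widehat{\boldsymbol\beta}^o$ is the only stationary point in $\mathbb R^d$. For fixed $d$ and $\boldsymbol\beta_0$, with $\lambda\to0$ and $\sqrt n\lambda\to\infty$, this conclusion already follows from Proposition 2.1(a) under the moment assumptions of Li (2001).

## 4 Spurious Local Minimizers

This section proves Theorem 3.2. We first alter some columns of the design so that a wrong model gives a local minimizer. We then show that the law of the altered columns is so diffuse that the actual design contains columns with the same property.

### 4.1 A transfer lemma

We use the following form of the theorem of Frankston, Kahn, Narayanan and Park (2021), which builds on Alweiss, Lovett, Wu and Zhang (2021).

**Spread theorem.** *There is an absolute constant $K_0$ with the following property. Let $\mathcal S$ be a random $k$-element subset of a finite set, $k\ge2$, such that $P(J\subset\mathcal S)\le x^{|J|}$ for every $J$. Retain each element of the finite set independently with probability $\min(1,K_0x\log k)$. Then, with probability at least $1/2$, the retained set contains a member of the support of $\mathcal S$.*

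**Lemma 4.1** *Let $\mathbf G_j$, $j\in S^c$, be independent $N(\mathbf 0,I_n)$ vectors. For each $k$-element set $T\subset S^c$, let $\mathcal O_T\subset(\mathbb R^n)^T$ be open. Suppose that a measure $\mathbb M$, of total mass in $[1/2,1]$, is carried by the pairs $(T,\mathbf Z_T)$ with $\mathbf Z_T\in\mathcal O_T$. Suppose also that, for all nonempty $J$ and Borel sets $E$,*

$$\mathbb M\{J\subset T,\ \mathbf Z_J\in E\}\le\pi_n^{|J|}P(\mathbf G_J\in E). \tag{4.1}$$

*Then $\mathbf G_T\in\mathcal O_T$ for some $T$ with probability at least $1-2^{-t_n}$, where $t_n=\lfloor(3K_0\pi_n\log k)^{-1}\rfloor$.*

**Proof.** Partition $\mathbb R^n$ into $m_0$ boxes of equal Gaussian measure, using dyadic quantiles in each coordinate. The sets $\mathcal O_T$ are open. So for a fine enough partition, $\mathbb M$ gives mass at least $1/3$ to the pairs whose whole product of boxes lies in $\mathcal O_T$.

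Restrict $\mathbb M$ to these pairs and normalize. This defines a random $k$-element subset of $S^c\times\{1,\dots,m_0\}$, which satisfies the hypothesis of the spread theorem with $x=3\pi_n/m_0$. Apply the theorem $t_n$ times independently. It follows that retaining each element with probability $1/m_0$ captures a member of the support with probability at least $1-2^{-t_n}$.

Now use the replacement argument of McDiarmid (1981). For one index $j$ at a time, replace its random collection of retained boxes by a single uniformly chosen box. A member of the support uses at most one box of $j$. Thus, given the other indices, either success is already certain, or it occurs exactly when $j$ receives one of some $i\ge0$ specified boxes. The replacement changes this probability from $1-(1-1/m_0)^i$ to $i/m_0$, which is no smaller. After all replacements, the boxes are distributed as those containing the $\mathbf G_j$. ∎

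### 4.2 A planted wrong model

Assume Conditions (a)–(d), and note that $\ell\asymp\log d$ and $\ell\ge\delta\log n$. It suffices to take $\gamma<1/4$, to obtain the bound $(1+2\gamma)k^*$, and to argue along subsequences.

Suppose first that $k^*\ge(1-\gamma)(n-s)$. Choose $n+1$ columns that include $S$. Almost surely any $n$ of them are linearly independent. The exact fits to $\mathbf y$ on these columns therefore form a line whose direction has no zero coordinate. Far along this line all $n+1$ coefficients exceed $a\lambda$ in absolute value. Such a point is a local minimizer with $n+1-s\le(1+2\gamma)k^*$ false variables.

From now on, $k^*<(1-\gamma)(n-s)$. Let $k$ be the least integer with $h(k)\ge(1+\gamma)\log\rho$. Then

$$k\le(1+\gamma)k^*+1,\qquad n-s-k\ge cn,\qquad k\ell/n\asymp\log\rho. \tag{4.2}$$

In particular, $k\to\infty$ and $n/k=o(\ell)$.

We next choose the set $L$ of true variables to be deleted, together with a scale $\eta$.

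*Case 1: $\rho\ge K/(2\sigma^2)$.* Take $L=\emptyset$ and $\eta^2=\sigma^2$.

*Case 2: $\rho<K/(2\sigma^2)$.* Let $L_0$ attain the minimum in (1.4). Then $\lambda\|\boldsymbol\beta_{0L_0}\|_1>\sigma^2$. Each $j\in L_0$ has $|\beta_{0j}|\le\rho\lambda$, since otherwise removing $j$ would lower the ratio. Hence $\lambda|\beta_{0j}|\le\rho\lambda^2\le CK$ on $L_0$. If $\lambda\|\boldsymbol\beta_{0L_0}\|_1\le K$, take $L=L_0$. Otherwise take a minimal $L\subset L_0$ with $\lambda\|\boldsymbol\beta_{0L}\|_1>K$. Put $\eta^2=\lambda\|\boldsymbol\beta_{0L}\|_1$, and note that $\|\boldsymbol\beta_{0L}\|^2\le\rho\eta^2$.

In both cases,

$$K+\|\boldsymbol\beta_{0L}\|^2\le2\rho\eta^2,\qquad\eta^2\le CK,\qquad|L|\le Cn/\ell=o(n). \tag{4.3}$$

Define

$$\theta=\frac1{\log\rho},\qquad R^2=4a^2k\lambda^2+\|\boldsymbol\beta_{0L}\|^2,\qquad q=\frac{\theta\eta^2}{R^2}.$$

By (4.2) and (4.3), $R^2\ge K$ for large $n$, and

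$$q\to0,\qquad 1/q\le C\rho\log^2\rho. \tag{4.4}$$

Write $\mathbf X=\mathbf X'+\omega\mathbf G$, with columns $\mathbf X_j$, $\mathbf X'_j$ and $\mathbf G_j$. By Jensen's inequality, $\mathbf x'$ satisfies the exponential moment bound in Condition (a). Let $\mathcal F$ be the $\sigma$-field generated by $(\mathbf X',\mathbf G_S,\boldsymbol\varepsilon)$.

For a $k$-element set $T\subset S^c$, put $A=(S\setminus L)\cup T$. Call $T$ *good* if $\mathbf X_A$ has full column rank and the least squares fit $\tilde{\boldsymbol\beta}$ on $A$, with residual $\mathbf r$, satisfies

$$\min_{j\in A}|\tilde\beta_j|>a\lambda,\quad\max_{j\in L}|\mathbf X_j^T\mathbf r|<n\lambda,\quad\max_{j\le d}|\mathbf X_j'^T\mathbf r|<\frac{n\lambda}2,\quad\omega^2\|\mathbf r\|^2<\frac{n^2\lambda^2}{16\log d}. \tag{4.5}$$

Given $\mathcal F$, this is an open condition that involves $\mathbf G_T$ only.

We plant a good set in three steps. All auxiliary random variables are independent of each other and of the data. The division into groups is borrowed from sparse regression codes (Venkataramanan, Joseph and Tatikonda, 2014).

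*Support and coefficients.* Take $k$ disjoint groups in $S^c$, each of size $B=\lfloor(d-s)/k\rfloor$, so that $\log B\ge\ell-O(1)$. Form $T$ by choosing one index uniformly from each group. Draw $\mathbf b\in\mathbb R^A$ with independent coordinates:

- for $j\in T$, $b_j$ is uniform on $[R/\sqrt k,2R/\sqrt k]$;
- for $j\in S\setminus L$, $b_j\operatorname{sgn}(\beta_{0j})$ is uniform on $[0,R/\sqrt n]$.

Let $\mathbf v=\mathbf b_T/\|\mathbf b_T\|$.

*Errors of the wrong model.* Let $\mathbf W$ and $\mathbf W_j$, $j\in L$, be $N(\mathbf 0,I_n)$ vectors. In Case 1, put

$$\mathbf e=\sqrt\theta\,\sigma\mathbf W,\qquad\mathbf u=\boldsymbol\varepsilon-\mathbf e.$$

In Case 2, for $j\in L$ let $\theta_j=\theta\lambda/|\beta_{0j}|$, which is at most $1/2$ for large $n$. Split $\mathbf G_j=\mathbf H_j+\mathbf H_j'$, where

$$\mathbf H_j=\theta_j\mathbf G_j+\sqrt{\theta_j(1-\theta_j)}\,\mathbf W_j.$$

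The two parts are independent Gaussian vectors with covariances $\theta_jI_n$ and $(1-\theta_j)I_n$. Put

$$\mathbf e=\boldsymbol\varepsilon+\omega\sum_{j\in L}\beta_{0j}\mathbf H_j,\qquad\mathbf u=\mathbf X'_L\boldsymbol\beta_{0L}+\omega\sum_{j\in L}\beta_{0j}\mathbf H_j'.$$

In both cases $\mathbf u+\mathbf e=\boldsymbol\varepsilon+\mathbf X_L\boldsymbol\beta_{0L}$. Given $\mathcal F$, the vector $\mathbf u$ is $N(\bar{\mathbf u},\nu^2I_n)$ with $\nu^2\asymp\theta\eta^2$. Moreover, $\|\bar{\mathbf u}\|\le CR\sqrt n$ w.h.p.

*Planted columns.* Let $\boldsymbol\Gamma$ be an $n\times k$ standard Gaussian matrix, and set

$$\mathbf G_T^*=\boldsymbol\Gamma(I_k-\mathbf v\mathbf v^T)+\boldsymbol\xi\mathbf v^T,\qquad\boldsymbol\xi=\frac{\mathbf u-\mathbf X_{S\setminus L}\mathbf b_{S\setminus L}-\mathbf X_T'\mathbf b_T}{\omega\|\mathbf b_T\|}.$$

The matrix $\mathbf X_A^*=(\mathbf X_{S\setminus L},\ \mathbf X'_T+\omega\mathbf G^*_T)$ then satisfies

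$$\mathbf X_A^*\mathbf b=\mathbf u,\qquad\mathbf y=\mathbf X_A^*(\boldsymbol\beta_{0A}+\mathbf b)+\mathbf e. \tag{4.6}$$

**Lemma 4.2** *W.h.p., $T$ is good when $\mathbf G_T$ is replaced by $\mathbf G_T^*$, and the second smallest singular value of $\mathbf X^*_A$ is at least $c\sqrt n$.*

**Proof.** Extend $\mathbf v$ by zeros to $\mathbb R^A$, and let the columns of $\mathbf U$ form an orthonormal basis of its orthogonal complement. Put

$$\mathbf M=\mathbf X_A^*\mathbf U=(\mathbf X_{S\setminus L},\ \mathbf X_T'+\omega\boldsymbol\Gamma)\mathbf U.$$

Given $(T,\mathbf b)$, this matrix has the law of $\mathbf X_A\mathbf U$. By Lemma 3.1, its smallest singular value is at least $c\sqrt n$ w.h.p. This proves the second assertion.

Let $\Pi$ project onto the orthogonal complement of the range of $\mathbf M$; its rank is at least $cn$. Let $\mathbf M^+$ be the pseudoinverse of $\mathbf M$. If $\Pi\mathbf u\ne\mathbf 0$, then $\mathbf X_A^*$ has full column rank, and (4.6) gives

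$$\tilde{\boldsymbol\beta}_A=\boldsymbol\beta_{0A}+(1+t)\mathbf b+\mathbf U\mathbf M^+(\mathbf e-t\mathbf u),\qquad\mathbf r=\Pi(\mathbf e-t\mathbf u),\qquad t=\frac{\mathbf u^T\Pi\mathbf e}{\|\Pi\mathbf u\|^2}.$$

W.h.p. the rows of $\mathbf U\mathbf M^+$ and the vectors $\Pi\mathbf X'_j/n$ all have norm at most $Cn^{-1/2}$. They are independent of $(\boldsymbol\varepsilon,\mathbf e)$.

Put $\eta_1^2=\sigma^2+\theta\eta^2$. The vector $\mathbf e$ is sub-Gaussian with variance proxy $C\eta_1^2$, and $\eta_1^2=o(K)=o(n\lambda^2/\log d)$. We claim that $t=o_P(1)$ and

$$\|\mathbf U\mathbf M^+(\mathbf e-t\mathbf u)\|_\infty+\max_j|\mathbf X_j'^T\mathbf r|/n=O_P\left(\eta_1\sqrt{(\log d)/n}\right)=o_P(\lambda). \tag{4.7}$$

In Case 1, $\|\Pi\boldsymbol\varepsilon\|\ge c\sqrt n$ w.h.p. and $\|\mathbf e\|=o_P(\sqrt n)$. Hence $\|\Pi\mathbf u\|\ge c\sqrt n$ w.h.p. and $t=o_P(1)$. Since $\mathbf e-t\mathbf u=(1+t)\mathbf e-t\boldsymbol\varepsilon$, the maximal inequality applied to $\mathbf e$ and to $\boldsymbol\varepsilon$ proves (4.7).

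In Case 2, the term $\omega\sum_j\beta_{0j}\mathbf H'_j$ of $\mathbf u$ is Gaussian and independent of $(\Pi,\mathbf X')$. Its coordinates have variance at least $\omega^2\|\boldsymbol\beta_{0L}\|^2/2$. Thus $\|\Pi\mathbf u\|\asymp\|\mathbf u\|\asymp\sqrt n\|\boldsymbol\beta_{0L}\|$ w.h.p. Because $\mathbf e$ is independent of $(\Pi,\mathbf u)$, we get $\|t\mathbf u\|=O_P(\eta_1)$. As $\|\boldsymbol\beta_{0L}\|\ge C_1\lambda$, it follows that $t=o_P(1)$. Now (4.7) follows from the maximal inequality for $\mathbf e$ and the Cauchy–Schwarz inequality for $t\mathbf u$.

On $T$ we have $b_j\ge2a\lambda$. On $S\setminus L$ we have $|\beta_{0j}|\ge2a\lambda$, and $b_j$ has the sign of $\beta_{0j}$. So (4.7) gives the first and third inequalities in (4.5). The fourth follows from $\|\mathbf r\|\le\|\mathbf e\|=O_P(\sqrt n\eta_1)$.

The second inequality matters only in Case 2. For $j\in L$, write $\mathbf X_j=\mathbf X'_j+\omega\mathbf H'_j+\omega\mathbf H_j$. The vectors $\mathbf H_j'$ are independent of $\mathbf e$ and are handled exactly as the $\mathbf X_j'$. For the remaining part,

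$$\mathbf H_j^T\mathbf r=\mathbf H_j^T\Pi(\mathbf e-\omega\beta_{0j}\mathbf H_j)+\omega\beta_{0j}\mathbf H_j^T\Pi\mathbf H_j-t\,\mathbf H_j^T\Pi\mathbf u.$$

W.h.p. $\|\mathbf H_j\|^2\le2\theta_jn$ for all $j\in L$. The vector $\mathbf e-\omega\beta_{0j}\mathbf H_j$ is independent of $(\mathbf H_j,\Pi)$. So, uniformly in $j\in L$, the three terms are $O_P(\eta_1\sqrt{n\log d})$, $O_P(\theta\lambda n)$ and $O_P(\eta_1\sqrt n)$. Each is $o_P(n\lambda)$. ∎

### 4.3 Diffuseness of the planted columns

**Lemma 4.3** *There is an event $\mathcal E$ with $P(\mathcal E)\to1$ such that, for large $n$, all nonempty $J\subset S^c$ and all Borel sets $E$,*

$$P(J\subset T,\ \mathbf G_J^*\in E,\ \mathcal E\mid\mathcal F)\le e^{-\gamma\ell|J|/4}P(\mathbf G_J\in E).$$

**Proof.** Given $(\mathcal F,T,\mathbf b)$, we have $\boldsymbol\xi\sim N(\boldsymbol\mu,q_bI_n)$. Here $\boldsymbol\mu$ is obtained from $\boldsymbol\xi$ by replacing $\mathbf u$ with $\bar{\mathbf u}$, and $q_b=\nu^2/(\omega^2\|\mathbf b_T\|^2)\asymp q$. We may assume $q_b\le1/2$. The rows of $\mathbf G_T^*$ are conditionally independent, and row $i$ is $N(\mu_i\mathbf v,\ I_k-(1-q_b)\mathbf v\mathbf v^T)$.

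Let $\mathcal E$ be the event that the following hold:

- $\|\boldsymbol\mu\|\le C\sqrt n$ and $\|\mathbf G_T^*\|_{\rm op}\le C\sqrt n$;
- the second smallest singular value of $\mathbf X_A^*$ is at least $c\sqrt n$;
- $v_j\boldsymbol\mu^T\mathbf G_j^*\le\kappa_n$ for all $j\in T$, where $\kappa_n=C'\{n/k+\sqrt{(n/k)\log n}\}$.

The first holds w.h.p. because $\|\mathbf b\|\asymp\|\mathbf b_T\|\asymp R$ and $\mathbf b$ is independent of the data. The second holds w.h.p. by Lemma 4.2. For the third, note that $v_j\le2/\sqrt k$. When $\|\boldsymbol\mu\|\le C\sqrt n$, each $v_j\boldsymbol\mu^T\mathbf G_j^*$ is therefore conditionally normal with mean and variance $O(n/k)$. Thus $P(\mathcal E)\to1$ for suitable constants. Since $n/k=o(\ell)$ and $\log n=O(\ell)$, we have $\kappa_n=o(\ell)$.

Fix $J\subset T$ with $|J|=m$, and put $\psi=1-(1-q_b)\|\mathbf v_J\|^2$. A direct computation with the row distributions gives the conditional density of $\mathbf G^*_J$ with respect to the standard Gaussian law:

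$$f(\mathbf Z)=\psi^{-n/2}\exp\left\{\frac{\|\boldsymbol\mu\|^2-\|\boldsymbol\mu-(1-q_b)\mathbf Z\mathbf v_J\|^2/\psi}{2(1-q_b)}\right\}. \tag{4.8}$$

Also $P(J\subset T)\le B^{-m}$. It therefore suffices to bound the average of $f(\mathbf Z)$ over $\mathbf b$, counting only pairs $(\mathbf b,\mathbf Z)$ that are compatible with $\mathcal E$. Let $\zeta>0$ be a small constant, chosen below.

Suppose that $m\le(1-\zeta)k$. Then $\psi\ge\zeta/4$ and $1-\psi\le4m/k$. Since $\psi\le1$, the exponent in (4.8) is at most $\boldsymbol\mu^T\mathbf Z\mathbf v_J\le m\kappa_n$. Hence

$$f\le\exp(C_\zeta nm/k+m\kappa_n)=e^{o(m\ell)},$$

and the assertion follows.

Suppose that $m>(1-\zeta)k$. Put $\psi_0=q+(k-m)/k$, so that $\psi\asymp\psi_0$ uniformly in $\mathbf b$. Let $D=(S\setminus L)\cup J$ and $\mathbf Y=(\mathbf X_{S\setminus L},\ \mathbf X_J'+\omega\mathbf Z)$. Then

$$\omega\|\mathbf b_T\|(\boldsymbol\mu-\mathbf Z\mathbf v_J)=\mathbf u_J-\mathbf Y\mathbf b_D,\qquad\mathbf u_J=\bar{\mathbf u}-\mathbf X'_{T\setminus J}\mathbf b_{T\setminus J},$$

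and $\mathbf u_J$ does not involve $\mathbf b_D$. Moreover,

$$\|\boldsymbol\mu-(1-q_b)\mathbf Z\mathbf v_J\|^2\ge\tfrac12\|\boldsymbol\mu-\mathbf Z\mathbf v_J\|^2-q_b^2\|\mathbf Z\mathbf v_J\|^2.$$

Since $q_b\le\psi$, the bounds in $\mathcal E$ give

$$f(\mathbf Z)\le C^n\psi_0^{-n/2}\exp\left\{-\frac{c\|\mathbf u_J-\mathbf Y\mathbf b_D\|^2}{\psi_0R^2}\right\}. \tag{4.9}$$

The vector $\mathbf b_D$ has density at most $(\sqrt n/R)^{|D|}$, on a set of diameter at most $2R$. By interlacing, all but at most one of the singular values of $\mathbf Y$ are at least $c\sqrt n$. Integrate in the basis of right singular vectors of $\mathbf Y$. The average over $\mathbf b_D$ of the exponential in (4.9) is then at most

$$(\sqrt n/R)^{|D|}\cdot2R\cdot(C\psi_0R^2/n)^{(|D|-1)/2}\le C^n\psi_0^{(|D|-1)/2}.$$

As $\psi_0\ge q$, the average of $f$ is at most $C^nq^{-(n-|D|+1)/2}$.

By (4.2) and (4.3), $n-|D|+1\le(1+C\zeta)(n-s-k)$ for large $n$, with $C$ independent of $\zeta$. By the choice of $k$, we have $(n-s-k)\log\rho\le2k\ell/(1+\gamma)$. Using (4.4) and $n=o(k\ell)$, we obtain

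$$\log\left\{B^{-m}C^nq^{-(n-|D|+1)/2}\right\}\le-m\ell+\frac{1+C\zeta}{1+\gamma}k\ell+o(k\ell).$$

For $\zeta$ small enough in terms of $\gamma$, the right side is at most $-\gamma m\ell/4$. ∎

### 4.4 Proof of Theorem 3.2

Condition on $\mathcal F$. The columns $\mathbf G_j$, $j\notin S$, remain independent standard Gaussian vectors. Let $\mathbb M$ be the conditional law of $(T,\mathbf G_T^*)$, restricted to the event that $\mathcal E$ holds and the planted set is good. By Lemmas 4.2 and 4.3, w.h.p. $\mathbb M$ has mass at least $1/2$, and it satisfies (4.1) with

$$\pi_n=e^{-\gamma\ell/4}\le n^{-\gamma\delta/4}.$$

Since $\pi_n\log k\to0$, Lemma 4.1 shows that w.h.p. the actual design has a good set.

It remains to control the columns outside this set. Order the $k$-element subsets of $S^c$ in a fixed way. Let $\widehat T$ be the first good set, with residual $\mathbf r$. For $j\notin S$, let $\mathbf r^{(j)}$ be the residual of the first good set that does not contain $j$, with $\mathbf r^{(j)}=\mathbf 0$ if there is none.

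Whether a set $T$ is good depends only on $\mathcal F$ and $\mathbf G_T$. Therefore $\mathbf r^{(j)}$ is independent of $\mathbf G_j$, and the last inequality in (4.5) gives

$$P\left(\omega|\mathbf G_j^T\mathbf r^{(j)}|\ge n\lambda/2\right)\le2d^{-2}.$$

If $j\notin\widehat T$, then $\mathbf r^{(j)}=\mathbf r$. A union bound, together with (4.5), shows that w.h.p. $|\mathbf X_j^T\mathbf r|<n\lambda$ for all $j\notin(S\setminus L)\cup\widehat T$.

By Proposition 2.2, the least squares fit on $(S\setminus L)\cup\widehat T$ is a strict local minimizer. It has exactly $k$ false variables, and $1\le k\le(1+2\gamma)k^*$ for large $n$. This proves the first assertion. The convergence of $N_n/k^*$ follows on combining it with Theorem 3.1. ∎

## 5 Examples and Discussion

Assume Conditions (a)–(d), and suppose that all nonzero coefficients have the same absolute value $b$. The ratio in (1.4) is then monotone in $|L|$, so its minimum is attained at $L=\emptyset$ or $L=S$. Let

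$$d\asymp n^{1+\alpha_1},\qquad\lambda\asymp n^{-\alpha_2},\qquad s\asymp n^{\alpha_3},\qquad b/\lambda\asymp n^{\alpha_4},$$

and put $\chi=\min\{1-2\alpha_2,\ \max(\alpha_4,\,1-\alpha_3-\alpha_4)\}$. If $\chi>0$, then $\rho=n^{\chi+o(1)}$, and Theorem 3.2 gives

$$\frac{N_n}{n-s}\to\frac{\chi}{\chi+2\alpha_1}\quad\text{in probability}.$$

Table 1: The threshold when $d=n^2$ and $\lambda=n^{-1/4}$

| $s$ | $b$ | $\chi$ | $N_n$, to first order |
|---|---|---|---|
| fixed | $1$ | $1/2$ | $n/5$ |
| $\sqrt n$ | $C_1\lambda$ | $1/2$ | $n/5$ |
| $\sqrt n$ | $1$ | $1/4$ | $n/9$ |
| $\sqrt n$ | $n^{1/4}$ | $1/2$ | $n/5$ |
| $n/2$ | $1$ | $1/4$ | $n/18$ |

In every row, uniqueness extends to a fixed fraction of $n$, well beyond the order $n/\log d$. The usual argument in Proposition 2.1(a) is not sharp in general, even when combined with Lemma 3.1. It reaches $n/9$ in the first row, and only the order $n/\log n$ in the second.

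The three middle rows show that a stronger signal can lower the threshold and then raise it again. In the third row, the minimizer constructed in Section 4 deletes true variables and replaces them by false ones.

The results have the following limits. The leading constant is not determined when $\rho$ stays bounded, for example when $d\ge n^{1+\delta}$ and $\lambda\asymp\sqrt{(\log d)/n}$. The distributional conditions are stronger than the second moment assumptions that suffice for fixed $d$, and we do not know whether the Gaussian component in Condition (d) can be removed. Finally, the $L_p$ penalties with $0<p<1$ are not covered. For these the origin is always a local minimizer, so no uniqueness theorem of this form can hold.
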